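# Optimal Performance of Time-Varying Bayesian Optimization on Large Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the temporal kernel has a continuous spectral part, every algorithm for Time-Varying Bayesian Optimization (TVBO) has linear regret. How does this loss depend on the size of the search space? A larger space contains better points, but they must be found before they go stale. For all low-pass temporal kernels (RBF, Matérn, rational quadratic, sinc and their mixtures), we determine the best achievable average value of the objective, with its sharp leading constant, uniformly in the temporal kernel, the volume and the horizon. It is the ground-state energy of a generalized random energy model, whose variance profile is the temporal spectrum on a logarithmic scale. In particular, the regret is negligible relative to the optimum exactly when the spectrum is no faster than $1/f$ noise. When the dimension grows instead of the volume, we determine the same value up to constants for every temporal kernel. It remains bounded if and only if the kernel is square summable.

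## 1 Introduction

A TVBO algorithm evaluates a changing function $f(x,t)$ once per step and tries to stay near its maximum. The usual prior is a Gaussian Process (GP) whose covariance is the product of a spatial kernel $k_S$ and a temporal kernel $k_T$.

The existing theory treats the domain as fixed. For an exponential $k_T$ with forgetting factor $\varepsilon$, Bogunovic et al. (2016) proved a linear lower bound on the regret. Mandl and Kekkonen (2026) obtained an average regret $\tilde{\mathcal O}(\varepsilon^{1/4})$ when $k_S$ is an RBF kernel. Bardou and Thiran (2025) showed that the regret is linear whenever the information rate $\rho$ of $k_T$ is positive, and proposed to compare algorithms by their regret slope. Their lower bound on this slope tends to zero as the domain grows. As we will see, for a fixed kernel the true slope tends to infinity.

On a domain of volume $N$, measured in spatial lengthscales, the maximum of $f(\cdot,t)$ is about $\sqrt{2\log N}$. Suppose that half of the variance is static and the other half is renewed every $\sqrt N$ steps. Learning only the static half earns a fraction $1/\sqrt2$ of the optimum, and so does restarting the search every $\sqrt N$ steps. Yet the whole optimum is attainable to first order. One can shortlist about $\sqrt N$ points by their static value, which earns one half, and keep rescanning the shortlist, which earns the other half.

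We show that nested shortlists of this kind are optimal, and we compute what they achieve. Our contributions are the following.

(i) **Lower bound on the regret.** For every temporal kernel, the average value obtained by any algorithm is at most an explicit functional of the spectrum, up to a lower-order term (Theorem 3.1).

(ii) **Matching upper bound.** For low-pass kernels, a nested tournament attains this functional (Theorem 4.1). This gives the sustainable fraction of the optimum, the $1/f$ threshold, and a test for whether enlarging the domain keeps paying off (Corollary 4.2).

(iii) **High dimension.** On the unit ball of $\mathbb R^d$, we determine the best average value up to constants for every temporal kernel (Theorem 5.1).

**Table 1.** Best long-run average value of the objective, when this value is large. The notation is defined in Section 2.

| Temporal kernel | Volume $N$ (leading term) | Dimension $d$ (order) |
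|---|---|---|
| RBF, Matérn or sinc, lengthscale $\ell$ | $\sqrt{2\log\min(N,\ell/\Delta)}$ | $\sqrt{\min(d,\ell/\Delta)}$ |
| Any low-pass kernel | $\int_0^\infty\sqrt{2\hat A'(u)}\,du$ | $(\int\min(s,d)\,d\nu)^{1/2}$ |
| Fixed, with Dirac deltas of total weight $\theta>0$ | $\sqrt{2\theta\log N}$ | $\sqrt{\theta d}$ |

## 2 Background and Core Assumptions

### 2.1 Time-Varying Bayesian Optimization

**Observations.** Queries are made at times $i\Delta$, and we write $f(x,i)$ for the objective at time $i\Delta$. An algorithm observes $y_i=f(x_i,i)+\zeta_i$, with independent noises $\zeta_i\sim\mathcal N(0,\sigma_0^2)$ and $\sigma_0>0$. The query $x_i\in\mathcal S$ is measurable with respect to the $\sigma$-algebra $\mathcal G_i$ generated by $y_1,\dots,y_{i-1}$ and an independent random seed. The prior and the horizon $n$ are known.

**Performance.** The cumulative regret is $R_n=\sum_{i\le n}(\max_{\mathcal S}f(\cdot,i)-f(x_i,i))$. We study the *optimal level*
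$$V_n=\sup_{\text{algorithms}}\ \frac1n\sum_{i=1}^n\mathbb E f(x_i,i).$$
By stationarity, the optimal average regret is
$$\inf_{\text{algorithms}}\mathbb E[R_n]/n=\mathbb E\max_{\mathcal S}f(\cdot,1)-V_n. \tag{1}$$

### 2.2 Core Assumptions

**Assumption 2.1 (Prior).** The objective is a centered GP with covariance $k_S(x-x')k_T(t-t')$, where $k_S(0)=k_T(0)=1$.

**Assumption 2.2 (Space).** The domain is $\mathcal S=[0,L]^d$, with volume $N=L^d\ge1$. The kernel $k_S$ is $C^2$ on $\mathbb R^d$, and $k_S$ and its second derivatives are $\mathcal O((1+|x|)^{-d-1})$.

This covers RBF kernels and Matérn kernels of smoothness greater than $1$. Enlarging $L$ is the same as shrinking the spatial lengthscale on the unit cube. Classical extreme value theory (Piterbarg, 1996) gives $\mathbb E\max_{\mathcal S}f(\cdot,1)=\sqrt{2\log N}+\mathcal O(1)$. Both assumptions are in force throughout, except that Section 5 uses another domain.

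### 2.3 The Temporal Spectrum on a Logarithmic Scale

Let $\nu$ be the probability measure on $(-1/2,1/2]$ such that $k_T(h\Delta)=\int e^{2\pi\mathrm ih\xi}\,d\nu(\xi)$ for all $h\in\mathbb Z$. Let $s$ be the even density of its absolutely continuous part. We set $s=\infty$ on a symmetric Lebesgue-null set carrying the singular part.

**Definition 2.3.** The kernel $k_T$ is *low-pass* if $s(\xi)\le2/|\xi|$ for all $\xi\ne0$.

This holds, for every $\Delta$, whenever the spectrum of $k_T$ consists of a density that is non-increasing on $(0,\infty)$ and possibly an atom at $0$ (Appendix A). The RBF, Matérn, rational quadratic, sinc, sinc² and constant kernels are thus low-pass, as are all their mixtures.

Draw $\xi$ from $\nu$, let $\Lambda=\log\min(N,n)$, and define
$$\tau=\log(1/|\xi|),\qquad U=\min(\tau,\Lambda),\qquad U^\star=\min(\log_+s(\xi),\Lambda).$$
Thus $\mathbb P[\tau\le u]$ is the share of the variance carried by periods of at most $e^u$ steps. For a low-pass kernel, $U^\star\le U+\log2$.

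**Definition 2.4.** Let $W\ge0$ be a bounded random variable. A random variable $H\ge0$ is *admissible* for $W$ if $\mathbb E[H^2\mathbf 1\{W\le u\}]\le2u$ for all $u\ge0$. We set
$$\mathcal E(W)=\sup\{\mathbb EH: H\text{ admissible for }W\}.$$

**Lemma 2.5.** Let $\hat A$ be the least concave majorant of $A(u)=\mathbb P[W\le u]$ on $[0,\infty)$.

(i) The supremum is attained, and $\mathcal E(W)=\int_0^\infty\sqrt{2\hat A'(u)}\,du$.

(ii) Let $c>0$ and $b\geq 0$. If $H\ge0$ and $\mathbb E[H^2\mathbf 1\{W\le u\}]\le2cu+2b$ for all $u\ge0$, then $\mathbb EH\le\sqrt c\,\mathcal E(W)+\sqrt{2b}$. In particular, the same bound holds for $\mathcal E(W')$ if $W'\le cW+b$.

(iii) $\mathcal E(W)^2\ge2u\,\mathbb P[W\ge u]$ for all $u\ge0$.

(iv) $\mathcal E(W)$ is within absolute constant factors of $\sum_{j\in\mathbb Z}\sqrt{2^j\,\mathbb P[W>2^j]}$.

This functional is known in spin glass theory. It is the ground-state energy of the generalized random energy model of Derrida (1985), in the continuous form of Bovier and Kurkova (2004). Identity (i) appears in Addario-Berry and Maillard (2020) for absolutely continuous $A$. Appendix A proves the version we need. In those models a tree is built into the covariance. Here the prior is stationary, and the tree comes from the optimal algorithm.

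## 3 Information Goes Stale at Every Time Scale

Our first result holds for every temporal kernel.

**Theorem 3.1.** There is a constant $C$, depending only on $k_S$, such that for all $k_T$, $\Delta$, $\sigma_0$, $L$ and $n$,
$$V_n\le\mathcal E(U^\star)+C\sqrt{\log(2+\mathcal E(U^\star))}.$$

The proof, in Appendix B, rests on three observations.

(i) If a component of $f$ has spectral density at most $M$, one query removes $\mathcal O(M)$ of its variance, summed over all locations and times.

(ii) The posterior mean is a martingale whose quadratic variation is the variance removed. Hence no algorithm can hold this component much above $\sqrt{2\log M}$ standard deviations on average.

(iii) Applying (ii) to weighted sums of spectral bands produces the constraints of Definition 2.4.

**Relation to Existing Lower Bounds.** By (1), Theorem 3.1 is a lower bound on the regret. For a fixed kernel with bounded $s$, it shows that every algorithm has average regret at least $\sqrt{2\log N}-\mathcal O(1)$. No algorithm then gains more than a constant over random search, however large the domain. The bounds of Bogunovic et al. (2016) and Bardou and Thiran (2025) come from the error in predicting one step ahead. Ours comes from the number of locations that can be monitored at once.

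## 4 Nested Tournaments Are Optimal

**Theorem 4.1.** For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, $k_S$ and $\sigma_0$, such that for every low-pass $k_T$ and all $\Delta$, $L$ and $n$,
$$(1-\varepsilon)\,\mathcal E(U)-C_\varepsilon\ \le\ V_n\ \le\ \mathcal E(U)+C\sqrt{\log(2+\mathcal E(U))}.$$
In particular, $V_n/\mathcal E(U)\to1$ whenever $\mathcal E(U)\to\infty$.

The right inequality follows from Theorem 3.1 and Lemma 2.5(ii). The left one is proven in Appendix C. The algorithm divides time into nested blocks. Each block briefly probes a pool of points inherited from its parent and passes the best ones to its children. The optimal $H$ in Definition 2.4 sets how selective each level is.

**Corollary 4.2.** Let $k_T$ be low-pass.

(i) Let $k_T(t)=k_0(t/\ell)$ with $\ell\ge\Delta$, where $k_0$ is a fixed RBF, Matérn, rational quadratic, sinc or sinc² kernel. Then $\mathcal E(U)=\sqrt{2\log\min(N,n,\ell/\Delta)}+\mathcal O(1)$.

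(ii) Let $N\to\infty$ with $n\ge N$. Let $k_T$ depend on $N$ so that $U/\log N$ converges in law, with limiting distribution function $A$. Then
$$\frac{V_n}{\mathbb E\max_{\mathcal S}f(\cdot,1)}\longrightarrow\int_0^1\sqrt{\hat A'(\gamma)}\,d\gamma.$$
The limit equals $1$ if and only if $A(\gamma)\le\gamma$ for all $\gamma\in[0,1]$.

(iii) Fix $\Delta$ and a nonnegative $k_T$ that is non-increasing on $[0,\infty)$. Then $\sup_{L,n}V_n<\infty$ if and only if
$$\int_2^\infty\sqrt{\frac{k_T(t)}{\log t}}\,\frac{dt}t<\infty.$$

The proof is in Appendix D. The boundary case $A(\gamma)=\gamma$ is the spectrum proportional to $1/|\xi|$ on $1/N\le|\xi|\le1/2$, that is, $1/f$ noise. By (iii), a kernel decaying like $(\log t)^{-\beta}$ allows an unbounded level exactly when $\beta\le1$.

**A Phase Transition.** Mix two RBF kernels with lengthscales $N^{\gamma_1}\Delta$ and $N^{\gamma_2}\Delta$, where $0<\gamma_1<\gamma_2\le1$, and with weights $a$ and $1-a$. The sustainable fraction of the optimum is
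$$\begin{cases}\sqrt{\gamma_2}&\text{if }a\le\gamma_1/\gamma_2,\\ \sqrt{a\gamma_1}+\sqrt{(1-a)(\gamma_2-\gamma_1)}&\text{otherwise.}\end{cases}$$
The fast component costs nothing to first order until its weight reaches $\gamma_1/\gamma_2$. The information rate $\rho$ tends to zero on both sides of this transition.

**Relation to Earlier Algorithms.** Problems with a single time scale have precedents. Chakrabarti et al. (2008) study an unlimited supply of arms with finite lifetimes. Agarwal and Honig (2010) find a gain logarithmic in the coherence time when probing many fading channels. Grünewälder and Khaleghi (2019) alternate sweeps and exploitation for stationary Gaussian arms, which resembles one level of our tournament. Elimination in rounds is familiar from successive halving (Karnin et al., 2013). To our knowledge, the formula for a general spectrum and its optimality are new.

**Rhythmic Components.** Periodic kernels are generally not low-pass. For a fixed kernel, the next result covers all four kernel classes of Bardou and Thiran (2025) and their mixtures.

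**Proposition 4.3.** Fix $\Delta$ and $k_T$. Suppose that $\nu$ consists of a density and of atoms of total mass $\theta$. As $N\to\infty$, both $\liminf_nV_n$ and $\limsup_nV_n$ equal $(\sqrt\theta+o(1))\sqrt{2\log N}$.

The proof is also in Appendix D. The optimal regret slope is therefore $(1-\sqrt\theta+o(1))\sqrt{2\log N}$.

## 5 In High Dimension, Square Summability Decides

A search space can also be large because it has many directions. Small gains in different directions can then be combined in one query, and a different functional appears.

**Theorem 5.1.** Let $\mathcal S$ be the unit ball of $\mathbb R^d$, let $k_S(x)=e^{-|x|^2/2}$, and let $k_T$ be arbitrary. Set $\mathcal Q=(\int\min(s,d)\,d\nu)^{1/2}$. There are constants $c,C>0$, depending only on $\sigma_0$, such that
$$c\,\mathcal Q-C\le\liminf_nV_n\le\sup_nV_n\le C\mathcal Q.$$
In particular, $\sup_{d,n}V_n<\infty$ if and only if $\sum_hk_T(h\Delta)^2<\infty$.

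The proof, in Appendix E, applies the Kolmogorov–Szegő formula as Bardou and Thiran (2025) do, with the noise variance inflated by a factor of order $d$. The two notions of size can disagree. For $k_T(t)=(1+t^2)^{-\alpha}$, the level is bounded in the volume for every $\alpha>0$, but it is bounded in the dimension only for $\alpha>1/4$.

## 6 Conclusion

The information rate decides whether the regret must be linear. On a large domain, the slope depends on how the variance is spread across logarithmic time scales. For low-pass kernels, we have determined it up to $o(\sqrt{\log N})$.

Our constants are not optimized, and the results are not informative on small domains. Two questions remain open. Does GP-UCB or Thompson sampling attain $\mathcal E(U)$? And what replaces Theorem 4.1, uniformly in $k_T$, when the spectrum has peaks away from zero?

## A Spectral Background

### A.1 Low-Pass Kernels

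Let $p$ be the spectral density of $t\mapsto k_T(t\Delta)$, and suppose that it is non-increasing on $(0,\infty)$. Since $\int_0^\infty p\le1/2$, we have $p(\xi)\le1/(2|\xi|)$. For $|\xi|\le1/2$, the aliased terms satisfy
$$\sum_{l\ne0}p(\xi+l)\le2\sum_{l\ge1}p(l-\tfrac12)\le4\int_0^\infty p\le2. \tag{2}$$
Hence $s(\xi)=\sum_lp(\xi+l)\le2/|\xi|$.

### A.2 Proof of Lemma 2.5

(i) Let $\hat a$ be the left derivative of $\hat A$, with $\hat a(0)=\infty$. Since $\hat A\ge A$, there is a variable $\hat W\le W$ with distribution function $\hat A$, possibly on an enlarged space. It has density $\hat a$ on $(0,\infty)$.

For $\lambda>0$, the set $\{\hat a\ge\lambda\}$ is $[0,u_\lambda]$, where $u_\lambda$ is the largest maximizer of $\hat A(u)-\lambda u$. As $A$ is upper semicontinuous, it touches its concave majorant at $u_\lambda$. Thus $\hat a(W)$ and $\hat a(\hat W)$ have the same law. Being ordered, they are almost surely equal.

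Set $H=\sqrt{2/\hat a(W)}$. Then $\mathbb EH=\int\sqrt{2\hat a}$, and $H$ is admissible because
$$\mathbb E[H^2\mathbf 1\{W\le u\}]\le\mathbb E[2\,\mathbf 1\{\hat W\le u\}/\hat a(\hat W)]\le2u.$$
Any admissible $H'$ vanishes on $\{W=0\}$ and satisfies $2H'\le H+H'^2\sqrt{\hat a(W)/2}$ elsewhere. Integrating the constraints over the level sets of $\hat a$ gives $\mathbb E[H'^2\sqrt{\hat a(W)/2}]\le\int\sqrt{2\hat a}$. Hence $\mathbb EH'\le\mathbb EH$.

(ii) Randomizing if needed, choose $u_*$ and an event $G$ such that $\{W<u_*\}\subseteq G\subseteq\{W\le u_*\}$ and $\mathbb E[H^2\mathbf 1_G]=\min(2b,\mathbb EH^2)$. Then $\mathbb E[H\mathbf 1_G]\le\sqrt{2b}$, and $H\mathbf 1_{G^c}/\sqrt c$ is admissible.

(iii) Take $H$ proportional to $\mathbf 1\{W\ge u\}$, with $\mathbb EH^2=2u$.

(iv) Let $a_j=\mathbb P[2^j<W\le2^{j+1}]$ and $\Sigma=\sum_j\sqrt{2^ja_j}$. The variable equal to $\sqrt{2^j/a_j}$ on the $j$th event is admissible, so $\mathcal E(W)\ge\Sigma$. Cauchy–Schwarz on each event gives $\mathcal E(W)\le2\Sigma$. Finally,
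$$\Sigma\le\sum_j\sqrt{2^j\,\mathbb P[W>2^j]}\le\sum_k\sqrt{a_k}\sum_{j\le k}2^{j/2}\le4\Sigma.\qquad\blacksquare$$

## B Proof of the Lower Regret Bound

In this appendix, constants depend only on $k_S$. Given a finite partition of the frequencies into symmetric sets $B_j$, we may write $f=\sum_jf_j$. The $f_j$ are independent GPs with spatial kernel $k_S$ and temporal spectral measures $\nu|_{B_j}$.

**Lemma B.1.** Let $g=\sum_jg_j\mathbf 1_{B_j}$ be real with $\int g^2d\nu=1$, and let $F=\sum_jg_jf_j$. Let $M\ge1$ satisfy $M\ge\min(N,n,\|g^2s\|_{L^\infty(\nu)})$. For every algorithm, the quantity $z=\frac1n\sum_{i\le n}\mathbb EF(x_i,i)$ satisfies
$$z^2\le2\log M+C\log(2+\log M).$$

*Proof.* **Step 1 (Each query removes little variance).** Given $\mathcal G_i$, the fields $f_j$ have the Gaussian posterior that they would have if the realized design were deterministic. Let $I_l$ be the normalized innovation of $y_l$, which is $\mathcal N(0,1)$ given $\mathcal G_l$. Then
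$$\mu_i(x):=\mathbb E[F(x,i)\mid\mathcal G_i]=\sum_{l<i}c_l(x,i)I_l.$$
Here $c_l(x,i)$ is the covariance of $F(x,i)$ and $I_l$ in the model with deterministic design. It depends only on $x_1,\dots,x_l$, so it is $\mathcal G_l$-measurable. In that model the $I_l$ are orthonormal, and Bessel's inequality gives
$$Q_i(x):=\sum_{l<i}c_l(x,i)^2\le1.$$

The covariance operator of $F$ on $L^2(\mathcal S\times[n])$ is a tensor product. Its spatial factor has norm at most $\|k_S\|_{L^1}$. Its temporal factor is a Toeplitz matrix of norm at most $M'=\min(n,\|g^2s\|_\infty)$. Still with the design fixed,
$$\|c_l\|^4=\mathrm{Cov}(\langle c_l,F\rangle,I_l)^2\le\mathrm{Var}\langle c_l,F\rangle\le CM'\|c_l\|^2.$$
Thus $\|c_l\|^2\le CM'$. Summing over $l$, or using $Q_i\le1$ when $N\le M$, we obtain almost surely
$$\frac1n\sum_{i\le n}\int_{\mathcal S}Q_i(x)\,dx\le CM. \tag{3}$$

**Step 2 (Moments of the posterior mean).** Fix $(x,i)$ and omit it from the notation. The exponential martingales with parameters $\pm\lambda$ give $\mathbb E[\cosh(\lambda\mu)e^{-\lambda^2Q/2}]=1$. Since $Q\le1$,
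$$e^{-\lambda^2/2}\,\mathbb E[\cosh(\lambda\mu)-1]\le\mathbb E[(\cosh(\lambda\mu)-1)e^{-\lambda^2Q/2}]=\mathbb E[1-e^{-\lambda^2Q/2}]\le\tfrac{\lambda^2}2\,\mathbb EQ.$$
For even $p\ge2$, use $\cosh v-1\ge v^p/p!$ and $p!\le e\sqrt p\,(p/e)^p$, and take $\lambda=\sqrt p$. This gives $\mathbb E\mu^p\le p^2(p/e)^{p/2}\,\mathbb EQ$. By (3),
$$\frac1n\sum_{i\le n}\mathbb E\|\mu_i\|_{L^p(\mathcal S)}^p\le CMp^2(p/e)^{p/2}. \tag{4}$$
The same argument applies to each mean-square derivative $\partial_aF$, normalized to unit variance, because $\partial_a^2k_S$ is integrable. So (4) also holds for $\partial_a\mu_i/\sqrt{-\partial_a^2k_S(0)}$.

**Step 3 (From moments to the maximum).** For $p\ge2d$ and $0<r\le1$, Morrey's inequality on cubes of side $r$ gives
$$\sup_{\mathcal S}|\mu_i|\le r^{-d/p}\Big(\|\mu_i\|_p+Cr\sum_a\|\partial_a\mu_i\|_p\Big).$$
The constant does not depend on $p$, by Hölder's inequality from the case $p=2d$. Take $r=1/p$, and note that $\mathbb EF(x_i,i)=\mathbb E\mu_i(x_i)$. Jensen's inequality, (4) and $1+C/p\le e^{C/p}$ yield
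$$z^2\le\frac pe\,(C'Mp^{d+2})^{2/p}.$$
Let $p$ be the smallest even integer with $p\ge2d$ and $p\ge2\log(C'Mp^{d+2})$. Then $z^2\le p\le2\log M+C\log(2+\log M)$. $\blacksquare$

*Proof of Theorem 3.1.* Fix an algorithm. For $j\ge1$, let
$$B_j=\{j-1\le U^\star<j\},\qquad a_j=\nu(B_j),\qquad z_j=\frac1n\sum_{i\le n}\mathbb Ef_j(x_i,i).$$
We must bound $\sum_jz_j$. If $g$ is supported on $B_1\cup\dots\cup B_k$, then either $\Lambda<k$ or $s<e^k$ on its support. Lemma B.1 therefore applies with $M=e^k\max g^2$.

Call $j$ *light* if $0<a_j<j^{-6}$, and *heavy* if $a_j\ge j^{-6}$. For a light $j$, the choice $g=\mathbf 1_{B_j}/\sqrt{a_j}$ gives
$$z_j^2\le Ca_j(j+\log(1/a_j))\le Cja_j^{2/3}\le Cj^{-3}.$$
The light indices thus contribute at most a constant.

Let $E_k=\sum z_j^2/a_j$, summed over the heavy $j\le k$. If $E_k>0$, take $g_j=z_j/(a_j\sqrt{E_k})$ for these $j$, and $g_j=0$ otherwise. Then $\int g^2d\nu=1$, which forces $g_j^2\le1/a_j\le k^6$, and $z=\sqrt{E_k}$. Hence
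$$E_k\le2k+C\log(2+k).$$
Let $H=|z_j|/a_j$ on each heavy $B_j$, and $H=0$ elsewhere. For all $u\ge0$ and $\varepsilon\in(0,1)$,
$$\mathbb E[H^2\mathbf 1\{U^\star\le u\}]\le E_{\lfloor u\rfloor+1}\le2(1+\varepsilon)u+C\log(2/\varepsilon).$$
By Lemma 2.5(ii), the heavy indices contribute at most $\mathbb EH\le(1+\varepsilon)\mathcal E(U^\star)+C\sqrt{\log(2/\varepsilon)}$. Take $\varepsilon=1/(2+\mathcal E(U^\star))$. $\blacksquare$

## C Proof of Theorem 4.1

Fix $\varepsilon\in(0,1/10]$ and write $\mathcal E=\mathcal E(U)$. We construct an algorithm with level at least $(1-C\varepsilon)\mathcal E-C_\varepsilon$, where $C$ now denotes absolute constants. Rescaling $\varepsilon$ then proves the theorem.

By Assumption 2.2, we can choose a grid spacing $D$ such that
$$\sum_{v\in D\mathbb Z^d\setminus\{0\}}|k_S(v)|\le\varepsilon^2. \tag{5}$$
Let $u_j=u_0(1+\varepsilon)^j$. The constant $u_0$ is taken large in terms of $\varepsilon$, $D$, $d$ and $\sigma_0$ only. In particular, we require $\sum_{j\ge0}u_j^{-1/8}\le\varepsilon^2$.

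If $\Lambda<u_2$, then $\mathcal E\le\sqrt{2u_2}$, and a constant query suffices. Otherwise, let $J\ge1$ be the largest integer with $u_{J+1}\le\Lambda$.

**Step 1 (Time scales).** For $j\in[J]$, let $q_j=\lceil u_j^5\rceil$ and $w_j=3\log q_j$. The interval $(u_{j-1},u_j]$ contains at least $\varepsilon u_{j-1}/(2w_j)$ disjoint intervals of length $w_j$. By Lemma 2.5(iii), $\mathbb P[\tau>u_{j-1}]\le\mathcal E^2/(2u_{j-1})$. One of these intervals, $(v_j,v_j+w_j]$, therefore satisfies
$$\mathbb P[v_j<\tau\le v_j+w_j]\le\frac{w_j\mathcal E^2}{\varepsilon u_{j-1}^2}. \tag{6}$$

Define the bands $B_j=\{v_j<\tau\le v_{j+1}\}$ for $j<J$ and $B_J=\{\tau>v_J\}$, and let $a_j=\nu(B_j)$. We have $U>u_{j-1}$ on $B_j$, and $\sum_{l\le j}\varepsilon u_{l-1}\le2u_{j-1}$. So the variable equal to $\sqrt{\varepsilon u_{j-1}/a_j}$ on each non-null $B_j$ is admissible. Hence
$$\sum_j\sqrt{a_ju_j}\le2\mathcal E/\sqrt\varepsilon,\qquad\sum_j\sqrt{a_j}\le\varepsilon\mathcal E, \tag{7}$$
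where the second bound follows from the first because $u_0$ is large.

**Step 2 (Group sizes).** Let $H$ attain $\mathcal E$, and set
$$E_j=\tfrac12\mathbb E[H^2\mathbf 1_{B_j}],\qquad b_j=\big\lfloor e^{E_j/(1+\varepsilon)^3}\big\rfloor,\qquad m_j=\lfloor e^{v_j}\rfloor.$$
On $B_1\cup\dots\cup B_j$ we have $U\le u_{j+2}\le(1+\varepsilon)^3v_j$. Admissibility thus gives $b_1\cdots b_j\le m_j$.

Let $h(b)\ge0$ be the expected maximum of $b$ independent standard Gaussians. It is classical that $h(b)\ge\sqrt{2\log(b+1)}-C$. By Cauchy–Schwarz,
$$\sum_j\sqrt{2a_jE_j}\ge\mathbb E[H\mathbf 1\{\tau>v_1\}]\ge\mathcal E-\sqrt{2u_1}.$$
Together with (7), this yields
$$\sum_j\sqrt{a_j}\,h(b_j)\ge(1-C\varepsilon)\mathcal E-\sqrt{2u_1}. \tag{8}$$

**Step 3 (The tournament).** A block of level $0$ is a single step, so its length is $T_0=1$. A block of level $j\geq1$ starts with a probing phase made of $q_j$ sweeps of $m_j$ steps. It continues with $\lceil m_jq_j^2/T_{j-1}\rceil$ blocks of level $j-1$, its children. By induction, its length satisfies
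$$m_jq_j^2\le T_j\le3m_jq_j^2\le e^{v_j+w_j}\le e^{u_j}.$$
The run is a succession of blocks of level $J$. Probing takes at most a fraction $\sum_j1/q_j\le\varepsilon$ of each one, and $T_J\le e^{\Lambda-\varepsilon u_J}\le\varepsilon n$. So at least $(1-2\varepsilon)n$ of the first $n$ steps are blocks of level $0$.

The grid $D\mathbb Z^d\cap\mathcal S$ has at least $N/D^d\ge e^{u_J}$ points. Label a subset $\mathcal X$ of it by the words of $[b_1]\times\dots\times[b_J]$. Each block of level $j$ has a *pool*, which contains exactly one point for each prefix of length $j$. At level $J$, the pool is $\mathcal X$.

A block $\beta$ of level $j\ge1$ proceeds as follows.

1. Each prefix of length $j$ has a fixed position in the sweep, at which its pool point is queried. Unused positions repeat the first prefix, and their observations are discarded.
2. Each pool point $x$ receives a score $G_\beta(x)$, defined in Step 5.
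3. For each prefix of length $j-1$, the highest scorer among the $b_j$ pool points with that prefix survives. The survivors form the pool of every child of $\beta$.

A block of level $0$ queries the only point in its pool.

For the analysis, attach an independent noise to every pair $(x,i)$ with $x\in\mathcal X$. This does not change the law of the run. For every $x\in\mathcal X$, in the pool or not, let $Y_\beta(x)$ be the mean of its noisy values at the $q_j$ probing times assigned to its prefix in $\beta$. These times are deterministic, so the $Y_\beta(x)$ are jointly Gaussian with $f$.

**Step 4 (Differences of averages isolate the bands).** Set $\eta_j=(1+\mathcal E)^2u_j^{-3/2}$, and fix a time $t$ in a block $\beta$ of level $j$. Relative to $t$, the average $Y_\beta(x)$ has transfer function
$$\varphi_{j,x}(\xi)=\frac1{q_j}\sum_{r=0}^{q_j-1}e^{2\pi\mathrm i(t_0+rm_j-t)\xi},$$
where $t_0$ is its first probing time. We compare it with $\mathbf 1\{\tau>v_j\}$ on three regions.

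- If $\tau>v_j+w_j$, then $|\varphi_{j,x}-1|\le2\pi T_j|\xi|\le6\pi/q_j$.
- If $v_j<\tau\le v_j+w_j$, the difference is at most $2$, and (6) bounds the mass of the region.
- For $\tau\le v_j$, note that $|\varphi_{j,x}|^2$ has period $1/m_j$ and mean $1/q_j$. The low-pass condition gives
$$\int_{\tau\le v_j}|\varphi_{j,x}|^2d\nu\le\frac2{m_jq_j}\sum_{l=0}^{m_j}\frac2{e^{-v_j}+l/m_j}\le\frac{Cu_j}{q_j}\le Cu_j^{-4}.$$

For $u_0$ large, it follows that $\|\varphi_{j,x}-\mathbf 1\{\tau>v_j\}\|_{L^1(\nu)}\le\eta_j/6$.

Let $\beta^+$ be the parent of $\beta$, with the conventions $Y_{\beta^+}=0$ and $\varphi_{J+1,x}=0$ at level $J$. The difference $Y_\beta(x)-Y_{\beta^+}(x)$ has transfer function $\psi_{j,x}=\varphi_{j,x}-\varphi_{j+1,x}$. Since $|\psi_{j,x}-\mathbf 1_{B_j}|\le3$,
$$\|\psi_{j,x}-\mathbf 1_{B_j}\|_{L^1(\nu)}\le\eta_j/3,\qquad\|\psi_{j,x}-\mathbf 1_{B_j}\|_{L^2(\nu)}^2\le\eta_j. \tag{9}$$
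The observation noise in this difference has variance at most $2\sigma_0^2/q_j\le\eta_j$.

**Step 5 (Exactly independent scores).** Let $\lambda_j=(1+\mathcal E)^2u_j^{-5/4}$, so that $\sum_j\eta_j/\lambda_j\le\varepsilon^2$. Define
$$W_\beta(x)=\frac{Y_\beta(x)-Y_{\beta^+}(x)}{\sqrt{a_j+\lambda_j}}.$$
Call a *chain* a block together with all its ancestors. Along a chain, we index variables by their level and take $t$ in the smallest block.

Consider a combination $\sum_{j,x}\alpha_{j,x}W_j(x)$ along a chain. Put $\Psi_x=\sum_j\alpha_{j,x}\psi_{j,x}/\sqrt{a_j+\lambda_j}$ and $|\alpha_x|^2=\sum_j\alpha_{j,x}^2$. The bands are disjoint, so (9) and Cauchy–Schwarz give $\|\Psi_x\|_{L^2(\nu)}\le(1+\varepsilon)|\alpha_x|$. By (5), the part of the combination that comes from $f$ has variance
$$\int\sum_{x,x'}k_S(x-x')\Psi_x\overline{\Psi_{x'}}\,d\nu\le(1+\varepsilon^2)(1+\varepsilon)^2\sum_x|\alpha_x|^2.$$
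The noises are independent across points, so by Cauchy–Schwarz they add at most $\varepsilon^2\sum_x|\alpha_x|^2$. Hence $\mathrm{Cov}(W)\preceq(1+2\varepsilon)^2I$ along every chain.

Using its seed, the algorithm draws a vector $Z_\beta\in\mathbb R^{\mathcal X}$ for each block. It does so in such a way that, along every chain, these vectors are jointly centered Gaussian with covariance $(1+2\varepsilon)^2I-\mathrm{Cov}(W)$. The prescribed laws are consistent under removing the smallest block of a chain, so each $Z_\beta$ can be drawn conditionally on the vectors of its ancestors. The score is
$$G_\beta(x)=\frac{W_\beta(x)+Z_\beta(x)}{1+2\varepsilon}.$$
It can be computed for every pool point, since such a point was probed in both $\beta$ and $\beta^+$. Along any chain, the variables $G_j(x)$ are independent standard Gaussians.

**Step 6 (The value of a query).** Fix a time $t$, and let $i\ge0$ be the level of the smallest block containing it. The query $X$ at time $t$ is the point of that block's pool with a deterministic prefix. It is therefore a function of the scores $G=(G_j)_{j>i}$ of the ancestors. We use two facts about each $j>i$.

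First, $\mathbb EG_j(X)=h(b_j)$. Indeed, given $(G_l)_{l>j}$, the score of each survivor of level $j$ is a maximum of $b_j$ independent standard Gaussians. Given $(G_l)_{l\ge j}$, the lower-level scores of these survivors, indexed by prefix, are again independent standard Gaussians. They determine the prefix of length $j-1$ of $X$ by a fixed rule. This prefix is thus independent of $(G_l)_{l\ge j}$, which proves the claim.

Second, $X$ lies in the pool of level $j$, which has at most $m_j$ points and is independent of $G_j$. For every $v$, with $G_j=0$ outside $\mathcal X$, we get
$$\mathbb E|G_j(X+v)|\le\sqrt{2\log(2m_j)}\le2\sqrt{u_j}.$$

Gaussian regression on the orthonormal family $G$ gives
$$(1+2\varepsilon)\,\mathbb E[f(x,t)\mid G]=\sum_{j>i}\sum_{x'\in\mathcal X}k_S(x-x')\,c_{j,x'}\,G_j(x'),\qquad c_{j,x'}=\frac{\int\psi_{j,x'}\,d\nu}{\sqrt{a_j+\lambda_j}}.$$
By (9) and $\eta_j\le\lambda_j$, we have $|c_{j,x'}-\sqrt{a_j}|\le2\sqrt{\lambda_j}$. Substitute $x=X$, separate the term $x'=X$, and apply the two facts and (5):
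$$(1+2\varepsilon)\,\mathbb Ef(X,t)\ge\sum_{j>i}\sqrt{a_j}\,h(b_j)-C\sum_j\sqrt{u_j}\big(\varepsilon^2\sqrt{a_j}+\sqrt{\lambda_j}\big).$$
By (7) and the choice of $u_0$, the subtracted term is at most $C\varepsilon(1+\mathcal E)$. The first sum is always nonnegative. It satisfies (8) when $i=0$, which holds for at least $(1-2\varepsilon)n$ steps. Averaging over $t\le n$ completes the proof. $\blacksquare$

## D Proofs of Corollary 4.2 and Proposition 4.3

### D.1 Proof of Corollary 4.2

(i) Let $M=\ell/\Delta$. Then $\xi$ is $\omega/M$ modulo $1$, where $\omega$ follows the spectral law of $k_0$. For each listed kernel, $\log|\omega|$ has exponential tails on both sides. Using $|\xi|\le|\omega|/M$ and (2), we get
$$\mathbb P[|\tau-\log M|>v]\le Ce^{-cv}.$$
Lemma 2.5(ii) and (iv) give $\mathcal E(U)\le\sqrt{2\log M}+C$, and Cauchy–Schwarz gives $\mathcal E(U)\le\sqrt{2\Lambda}$. For the lower bound, we may assume that $m=\min(\log M,\Lambda)\ge1$, and we apply Lemma 2.5(iii) at $u=m-\sqrt m$.

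(ii) Let $W,W'\in[0,1]$ satisfy $|W-W'|\le\delta$ outside an event of probability $\delta$. An admissible $H$ for $W$ has $\mathbb EH^2\le2$, so this event contributes at most $\sqrt{2\delta}$ to $\mathbb EH$. Lemma 2.5(ii), applied to the remaining part of $H$, gives $\mathcal E(W)\le\mathcal E(W')+2\sqrt{2\delta}$. Thus $\mathcal E$ is continuous under convergence in law on $[0,1]$.

Since $\mathcal E(U)=\sqrt{\log N}\,\mathcal E(U/\log N)$, the limit follows from Theorem 4.1 and Lemma 2.5(i). By Cauchy–Schwarz, it equals $1$ exactly when $\hat A(\gamma)=\gamma$ on $[0,1]$, that is, when $A(\gamma)\le\gamma$.

(iii) By Theorem 4.1 and Lemma 2.5(iv), the level is bounded exactly when $\sum_{j\ge0}\sqrt{2^j\,\mathbb P[\tau>2^j]}<\infty$. Consider
$$\kappa(h)=\frac1{h^2}\sum_{l,l'=1}^hk_T((l-l')\Delta)=\int\frac{\sin^2(\pi h\xi)}{h^2\sin^2(\pi\xi)}\,d\nu.$$
Bounding the integrand, and separately using the monotonicity of $k_T$, gives
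$$\tfrac4{\pi^2}\,\mathbb P\big[|\xi|\le\tfrac1{2h}\big]\le\kappa(h)\le\mathbb P\big[|\xi|<h^{-1/2}\big]+\tfrac1{4h},$$
$$k_T(h\Delta)\le\kappa(h)\le k_T(\sqrt h\,\Delta)+3/\sqrt h.$$
Take $h=2^{2^j}$. Up to bounded shifts of the index and summable errors, the series above converges exactly when $\sum_j\sqrt{2^jk_T(2^{2^j}\Delta)}$ does. By monotonicity, this is the stated integral test. $\blacksquare$

### D.2 Proof of Proposition 4.3

Splitting an admissible $H$ at $U^\star=u$ gives $\mathcal E(U^\star)\le\sqrt{2u}+\sqrt{2\,\nu(s>e^u)\log N}$. As $u\to\infty$, $\nu(s>e^u)\to\theta$. Theorem 3.1 then gives the upper bound.

For the lower bound, write $f=f_{\rm at}+f_{\rm c}$, according to the atomic and continuous parts of $\nu$. Fix a finite set $\mathcal X\subset\mathcal S$ and $\delta>0$. Query each point of $\mathcal X$ for $n_0$ consecutive steps. By the mean ergodic theorem, the empirical Fourier coefficient at each atom converges in $L^2$ to its amplitude as $n_0\to\infty$. Keeping finitely many atoms and taking $n_0$ large gives an estimate $\hat f$ such that $\mathbb E(\hat f-f_{\rm at})^2(x,t)\le\delta$ for all $x\in\mathcal X$ and all $t$.

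From then on, query a maximizer of $\hat f(\cdot,t)$ on $\mathcal X$. The part $f_{\rm at}$ earns at least $\sqrt\theta\,\mathbb E\max_{\mathcal X}f(\cdot,1)-2\sqrt{|\mathcal X|\delta}$ per step. By the Riemann–Lebesgue lemma, the covariances of $f_{\rm c}(x,t)$ with the initial observations vanish as $t\to\infty$. Its expected contribution therefore vanishes too. Letting $\delta\to0$ and then refining $\mathcal X$ gives $\liminf_nV_n\ge\sqrt\theta\,\mathbb E\max_{\mathcal S}f(\cdot,1)$. $\blacksquare$

## E Proof of Theorem 5.1

In this appendix, constants depend only on $\sigma_0$.

**Step 1 (Upper bound).** Split $f=f_1+f_2$ along the frequency sets $\{s\le d\}$ and $\{s>d\}$. Since $2-2k_S(x-x')\le|x-x'|^2$, the Sudakov–Fernique inequality gives
$$\mathbb E\max_{\mathcal S}f_2(\cdot,i)\le\sqrt{d\,\nu(s>d)}\le\mathcal Q.$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k_S$, and let $k_1$ be the temporal autocovariance of $f_1$. As in Appendix B, the posterior mean of $f_1(\cdot,i)$ is $\mu_i=\sum_{l<i}c_l(\cdot,i)I_l$. The vector $(c_l(\cdot,i))_{l<i}$ is the image of $(k_1(i-l)k_S(\cdot-x_l))_{l<i}$ under the inverse Cholesky factor of the covariance matrix of the observations. That inverse has norm at most $1/\sigma_0$. By Parseval's identity,
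$$\sum_{l<i}\|c_l(\cdot,i)\|_{\mathcal H}^2\le\sigma_0^{-2}\sum_hk_1(h)^2=\sigma_0^{-2}\int_{s\le d}s\,d\nu\le\mathcal Q^2/\sigma_0^2.$$
The Burkholder–Davis–Gundy inequality in $\mathcal H$ then gives
$$\mathbb E\|\mu_i\|_{\mathcal H}^4\le C\mathcal Q^4. \tag{10}$$
As $\mu_i(x_i)\le\|\mu_i\|_{\mathcal H}$, we obtain $V_n\le C\mathcal Q$.

**Step 2 (Random coordinate probes).** For the lower bound we may assume that $\mathcal Q^2\ge8$, because $V_n\ge0$. Let $e_1,\dots,e_d$ be the standard basis, let $\varrho=(1-e^{-2})/2$, and set
$$\Theta_a(i)=\frac{f(e_a,i)-f(-e_a,i)}{2\sqrt\varrho},\qquad\phi_a(x)=\frac{k_S(x-e_a)-k_S(x+e_a)}{2\sqrt\varrho}=\frac{e^{-(1+|x|^2)/2}\sinh x_a}{\sqrt\varrho}.$$
The $\phi_a$ are orthonormal in $\mathcal H$, and the $\Theta_a$ are independent sequences with spectral measure $\nu$. By separability,
$$f(x,i)=\langle\phi(x),\Theta(i)\rangle+f^\perp(x,i),$$
where $f^\perp$ is independent of $\Theta$ and $f^\perp(e_a,i)=f^\perp(-e_a,i)$.

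At each step, with probability $1/2$, the algorithm probes $\varsigma_ie_{a_i}$, with a uniform sign $\varsigma_i$ and a uniform coordinate $a_i$. In the spirit of one-point gradient estimates (Flaxman et al., 2005), it records $Z(i)=2d\varrho^{-1/2}\varsigma_iy_ie_{a_i}$. At the other steps, $Z(i)=0$. Given $f$, the $Z(i)$ are independent with means $\Theta(i)$. Thus $Z_a-\Theta_a$ is a white noise, uncorrelated with $\Theta$, of variance
$$v=2d(1+\sigma_0^2)/\varrho-1\in[d,Cd].$$

**Step 3 (Prediction).** We apply the Kolmogorov–Szegő formula (Brockwell and Davis, 1991, Theorem 5.8.1). The mean squared error of the best linear predictor of $\Theta_a(i)$ from $Z_a(1),\dots,Z_a(i-1)$ tends to $v(e^r-1)$, where $r=\int\log(1+s/v)\,d\xi$.

We have $x-\log(1+x)\ge x\min(x,1)/4$ for $x\ge0$, and the singular part of $\nu$ does not contribute to $r$. Hence $0\le r\le1/v-\mathcal Q^2/(4v^2)$. Since $e^r-1\le r+r^2$, the limiting error is at most $1-(\mathcal Q^2/4-1)/v$.

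It follows that $\bar\Theta(i)=\mathbb E[\Theta(i)\mid Z(1),\dots,Z(i-1)]$ satisfies $\mathbb E|\bar\Theta(i)|^2\ge c\mathcal Q^2$ for large $i$.

Now split $\Theta=\Theta^{(1)}+\Theta^{(2)}$ as in Step 1. Bessel's inequality gives $|\mathbb E[\Theta^{(1)}(i)\mid\mathcal G_i]|\le\|\mu_i\|_{\mathcal H}$. Moreover, $\mathbb E|\Theta^{(2)}(i)|^4\le3\mathcal Q^4$. By (10) and Jensen's inequality, $\mathbb E|\bar\Theta(i)|^4\le C\mathcal Q^4$. Hölder's inequality then gives $\mathbb E|\bar\Theta(i)|\ge c\mathcal Q$ for large $i$.

**Step 4 (Exploitation).** When it does not probe, the algorithm queries the point $x$ with coordinates $x_a=\operatorname{arsinh}(\bar\Theta_a(i)/|\bar\Theta(i)|)$, or $x=0$ if $\bar\Theta(i)=0$. This point lies in the unit ball, and $\langle\phi(x),\bar\Theta(i)\rangle\ge|\bar\Theta(i)|/e$.

Changing the signs of $f^\perp$, of all the noises and of all the $\varsigma_l$ preserves the joint law and leaves $Z$ unchanged. Hence $\mathbb Ef^\perp(x,i)=0$. Probes have expected value zero, so $\liminf_nV_n\ge c\mathcal Q$.

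Finally, $\mathcal Q^2$ increases to $\int s\,d\nu$ as $d\to\infty$. This limit is finite exactly when $\nu$ has a square-integrable density, that is, when $\sum_hk_T(h\Delta)^2<\infty$. $\blacksquare$
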